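# How Small a Deviation of an Optimal Transport Q-Q Plot Can Be Detected? The Minimax Exponent for Bounded Data in Dimension $d\ge4$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport (OT) Q-Q plot compares two multivariate distributions through their OT maps from the uniform distribution on the unit ball. We determine how far this plot must be from the diagonal, in mean absolute distance, for two samples of size $n$ to reveal the difference. For arbitrary distributions on a fixed ball of $\mathbb R^d$, $d\ge4$, the minimax separation is
$$n^{-\theta+o(1)},\qquad \theta=\frac1d+\frac1{4(d-1)}.$$
This is polynomially smaller than the worst-case noise level of the empirical plot, which is at least of order $n^{-1/d}$. It is polynomially larger than the separation $n^{-3/(2d)}$ for testing in Wasserstein distance. The upper bound is attained by a test that learns local coordinate systems from an entropically smoothed potential. The lower bound hides fine oscillations on randomly curved hypersurfaces.

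*Keywords:* Q-Q plots; multivariate quantile; optimal transport; entropy regularisation; two-sample testing; minimax separation

## 1 Introduction

A Q-Q plot sets the quantiles of one distribution against those of another, and the difference between them is judged by the distance of the plot from the diagonal. On the real line, the mean vertical distance from the diagonal is the Wasserstein distance $W_1$. For bounded data, two samples of size $n$ detect it once it is much larger than $n^{-1/2}$.

Multivariate Q-Q plots were proposed by Easton and McCulloch (1990) and Dhar et al. (2014). Singha, Kratz and Vadlamani (2024) built one from the OT quantile $T_\nu$ of Chernozhukov et al. (2017), the gradient of a convex function that pushes the uniform distribution $\mu$ on the unit ball to $\nu$. Its $i$-th panel shows the $i$-th coordinates of $T_{\nu_X}(U)$ and $T_{\nu_Y}(U)$, where $U\sim\mu$. Up to factors depending on $d$, the mean distance of the panels from the diagonal is
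$$\mathsf Q(\nu_X,\nu_Y)=\int\|T_{\nu_X}-T_{\nu_Y}\|\,d\mu .$$
Those authors obtained consistent tests for the entropy regularised (EOT) plot at a fixed regularisation, and left tests for the OT plot to future work. Ma, Liu and Zhuang (2026) develop the EOT test further. Ghosal and Sen (2022) give a consistent test based on OT ranks and quantiles.

We ask how large $\mathsf Q$ must be for *any* test to detect it. Earlier work suggests two candidate answers.

The first is $n^{-1/d}$. Two independent uniform samples cannot be matched at a smaller mean distance, so the empirical plot has at least this much noise.

The second is $n^{-3/(2d)}$, which is, up to logarithms, the separation for two-sample testing in $W_1$ (Do Ba et al., 2011, with the discrete test of Chan et al., 2014, in the lower dimensions). Since $\mathsf Q\ge W_1$, it is a lower bound for our problem. The two distances are not comparable, however. OT maps are only Hölder continuous in the target (Delalande and Mérigot, 2023; OpenAI, 2026), and they can be harder to estimate than the target itself (Balakrishnan, 2026).

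The answer lies strictly between the two candidates. Throughout,
$$\theta=\frac1d+\frac1{4(d-1)},$$
and distributions are supported in the closed unit ball, with no other assumption. Our contributions are the following.

(i) For $d\ge4$, we construct a test whose errors tend to zero uniformly over all null pairs and all alternatives with $\mathsf Q\ge n^{-\theta}(\log n)^5$ (Theorem 4.2).

(ii) For $d\ge2$ and every $\kappa>0$, we prove that no test does asymptotically better than guessing, in the worst case, when $\mathsf Q\ge n^{-\theta-\kappa}$ (Theorem 5.1).

(iii) For $d\ge4$, the same exponent holds for EOT Q-Q plots with regularisation $\varepsilon_n\le n^{-\gamma}$, $\gamma>2\theta$. If one distribution is known and $d\ge8$, the exponent is instead $2/d$ (Section 6).

*Notation:* $B$ is the open unit ball of $\mathbb R^d$, and $\mathcal P$ is the set of probability measures on $\bar B$. We write $\nu f=\int f\,d\nu$ and $\lambda=\log n$. The convex 1-Lipschitz functions on $\mathbb R^d$ form the class $\mathcal K$, and $\mathcal F=\{f_1-f_2:f_1,f_2\in\mathcal K\}$. For $g$ continuous on $\bar B$, put $g^*(x)=\max_{u\in\bar B}\{\langle u,x\rangle-g(u)\}$, so that $g^*\in\mathcal K$. Positive constants $c,C$ may change from line to line and, outside Section 5, depend only on $d$.

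*Structure of the paper:* Section 2 gives the background and two geometric lemmas. Section 3 compares the potentials of nearby distributions. The test is constructed in Section 4 and the lower bound in Section 5. Section 6 treats related plots.

## 2 Background and preliminaries on OT quantiles and potentials

### 2.1 Optimal transport approach

For $\nu\in\mathcal P$, Brenier's theorem gives a convex 1-Lipschitz function $\varphi_\nu$ on $\bar B$ such that $T_\nu=\nabla\varphi_\nu$ pushes $\mu$ to $\nu$. It is unique once we require $\mu\varphi_\nu=0$. Put $\psi_\nu=\varphi_\nu^*$. We use the following standard facts (Villani, 2003; Santambrogio, 2015).

**Properties 2.1.**

(a) The gap $\Gamma_\nu(u,x)=\varphi_\nu(u)+\psi_\nu(x)-\langle u,x\rangle$ is non-negative and vanishes at $x=T_\nu(u)$.

(b) The maximum $\mathcal C(\nu)$ of $\mathbb E\langle U,X\rangle$ over couplings of $\mu$ and $\nu$ is attained by $X=T_\nu(U)$. Hence $\mathcal C(\nu)=\nu\psi_\nu\le\nu\psi_{\nu'}$ for every $\nu'\in\mathcal P$.

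(c) If $\nu_k\to\nu$ weakly, then $\varphi_{\nu_k}\to\varphi_\nu$ and $\psi_{\nu_k}\to\psi_\nu$ uniformly.

**Definition 2.2.** We observe independent i.i.d. samples of size $n$ from $\nu_X,\nu_Y\in\mathcal P$. The minimax risk at separation $\rho$ is
$$\mathcal R_n(\rho)=\inf_{\text{tests}}\Big\{\sup_{\nu_X=\nu_Y}\mathbb P(\text{reject})+\sup_{\mathsf Q(\nu_X,\nu_Y)\ge\rho}\mathbb P(\text{accept})\Big\}.$$

The first lemma, in the spirit of the interpolation inequality of Delalande and Mérigot (2023), bounds $\mathsf Q$ by integrals of potentials.

**Lemma 2.3.** *Let $\nu\in\mathcal P$. For any random pair with $U\sim\mu$ and $X\in\bar B$,*
$$\mathbb E\|X-T_\nu(U)\|\le C\,(\mathbb E\,\Gamma_\nu(U,X))^{1/2}.\tag{2.1}$$
*Moreover, if $\nu_0,\nu_1\in\mathcal P$, $\nu_t=(1-t)\nu_0+t\nu_1$ and $\sigma=\nu_1-\nu_0$, then*
$$\mathsf Q(\nu_0,\nu_1)^2\le C\int_0^{1/2}\sigma(\psi_{\nu_t}-\psi_{\nu_{1-t}})\,dt.\tag{2.2}$$

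*Proof.* Extend $\varphi=\varphi_\nu$ to an element of $\mathcal K$, and let $r>0$. If $\|U\|<1-r$, then almost surely
$$\varphi(U\pm re_i)\ge\varphi(U)\pm rX_i-\Gamma_\nu(U,X),\qquad \varphi(U\mp re_i)\ge\varphi(U)\mp r\,\partial_i\varphi(U).$$
Adding these gives
$$r|X_i-\partial_i\varphi(U)|\le\Gamma_\nu(U,X)+\varphi(U+re_i)+\varphi(U-re_i)-2\varphi(U).$$
The second difference is non-negative, and its integral along any line parallel to $e_i$ is at most $2r^2$. Since $\mathbb P(\|U\|\ge1-r)\le dr$, the left side of (2.1) is at most $C(r+r^{-1}\mathbb E\Gamma_\nu(U,X))$. Optimising in $r$ proves (2.1).

Apply (2.1) with $\nu=\nu_{1/2}$ and $X=T_{\nu_j}(U)$, $j=0,1$. The two expected gaps add up to $J=2\mathcal C(\nu_{1/2})-\mathcal C(\n_0)-\mathcal C(\nu_1)$, so $\mathsf Q^2\le CJ$. By Property 2.1(b), $t\mapsto\mathcal C(\nu_t)$ is concave with supergradient $\sigma\psi_{\nu_t}$. Thus $J$ is the integral in (2.2). □

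### 2.2 Entropy regularised potentials

Entropic smoothing supplies coordinate systems in which a potential is nearly affine. The argument uses the self-concordance of log-Laplace transforms, as in Bubeck and Eldan (2019).

**Lemma 2.4.** *Let $\nu\in\mathcal P$ and $0<\eta\le1/2$. There are $N\le C\eta^{-d/2}$ invertible affine maps $A_j$ such that the sets $A_j([-1,1]^d)$ cover $\bar B$, and on each $A_j([-3d,3d]^d)$ the function $\psi_\nu$ is within $C\eta\log(1/\eta)$ of an affine function.*

*Proof.* Put
$$\psi^\eta(x)=\eta\log\int e^{(\langle u,x\rangle-\varphi_\nu(u))/\eta}\,d\mu(u).$$
Restricting the integral to the $\eta$-neighbourhood of a maximiser shows that $0\le\psi_\nu-\psi^\eta\le C\eta\log(1/\eta)$ on $2\bar B$.

Let $M(x)=\eta^{-1}(I+D^2\psi^\eta(x))$ and $\|y\|_x^2=\langle y,M(x)y\rangle$. The second and third derivatives of $\psi^\eta/\eta$ are the second and third centred moments of $U/\eta$ under a log-concave distribution. For a centred log-concave real variable, the $L^3$ norm is at most a constant times the $L^2$ norm. Hölder's inequality therefore gives
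$$\big|\partial_y\|z\|_x^2\big|\le C\|y\|_x\|z\|_x^2,$$
where $\partial_y$ differentiates in $x$ in the direction $y$. Integrate this along a segment, first with $z=y$ and then with general $z$. We obtain $c_0\in(0,1)$ such that
$$\|x'-x\|_x\le c_0\quad\Longrightarrow\quad\tfrac12\|\cdot\|_x\le\|\cdot\|_{x'}\le2\|\cdot\|_x.\tag{2.3}$$

Set $c_1=c_0/(15d^{3/2})$. Along a fixed dense sequence in $\bar B$, select points $x_j$ greedily so that the ellipsoids $\{\|x-x_j\|_{x_j}\le c_1\}$ are disjoint. By (2.3), the integral of $\sqrt{\det M}$ over each is at least $c$. The map $x\mapsto x+\nabla\psi^\eta(x)$ is injective from $2B$ into $3B$, so
$$\int_{2B}\sqrt{\det M}\le\eta^{-d/2}\int_{2B}\det(I+D^2\psi^\eta)\le C\eta^{-d/2}.$$
This bounds $N$.

By maximality and (2.3), the closed ellipsoids of radius $5c_1$ cover $\bar B$. Take $A_j(y)=x_j+5c_1M(x_j)^{-1/2}y$. Then $A_j([-3d,3d]^d)$ lies in the ellipsoid of radius $c_0$, where Taylor's formula and (2.3) place $\psi^\eta$ within $2\eta$ of its tangent at $x_j$. □

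The greedy selection makes these maps measurable functions of $\nu$.

## 3 Comparison of potentials

The test needs an estimate of the potential that is accurate to about $n^{-2/d}$ in $L^2$, for every $\nu\in\mathcal P$. Stability in $W_2$ (Ruan, 2026) yields only $n^{-1/d}$. González-Sanz, Mordant and Sheng (2026) obtain faster rates under regularity assumptions. We prove the estimate we need using the following distance.

**Definition 3.1.** $\mathsf D(\nu,\nu')$ is the smallest $\Delta\ge0$ such that, for all $F\in\mathcal F$ and $\eta>0$,
$$\nu(F-\eta)_+\le\nu'F_++\Delta^2/\eta\quad\text{and}\quad\nu'(F-\eta)_+\le\nu F_++\Delta^2/\eta.\tag{3.1}$$

The balls of $\mathsf D$ are convex. The triangle inequality follows by splitting $\eta$ in proportion to the two distances. Since $F$ oscillates by at most 4 on $\bar B$, only $\eta\le4$ matters, and $\mathsf D^2\le8W_1$.

Also, $F_+\le(F-\eta)_++\eta\mathbf 1_{\{F>0\}}$. Applying this to $\pm F$ and optimising in $\eta$ gives
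$$|\nu F-\nu'F|\le4\,\mathsf D(\nu,\nu')\sqrt{(\nu+\nu')(F\ne0)},\qquad F\in\mathcal F.\tag{3.2}$$

**Lemma 3.2.** *Let $d\ge4$, and let $\hat\nu$ be the empirical measure of $n\ge3$ observations from $\nu\in\mathcal P$. With probability at least $1-1/n$, $\mathsf D(\hat\nu,\nu)\le Cn^{-2/d}\lambda^{3/2}$.*

*Proof.* Up to a change of constant, it suffices to check (3.1) for $\eta=2^{-m}\in[n^{-2/d}/2,4]$. Other values above $\eta_*=n^{-2/d}$ are rounded down, and for smaller values we use $(F-\eta)_+\le(F-\eta_*)_++\eta_*$.

We may assume $|F|\le8$ on $\bar B$. Indeed, (3.1) is trivial if $\max F\le\eta$, and if $\min F>\eta$ we may lower $F$ until $\min F=\eta$.

By Bronshtein (1976), these functions have uniform $2^{-k}$-nets of log-cardinality at most $C2^{kd/2}$. Let $F_k$ be the corresponding approximations, with $F_{-3}=0$, and put $G_k=(F_k-2^{-k}-\eta/2)_+$. Then $G_{-3}=0$ and
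$$(F-\eta)_+\le G_{m+2}\le F_+-\tfrac\eta2\mathbf 1_{\{F>\eta/2\}}.\tag{3.3}$$
Each increment $g=G_k-G_{k-1}$ is bounded by $2^{2-k}$ and vanishes outside $\{F>\eta/2\}$.

Apply Bernstein's inequality to every possible $g$ and to $\mathbf 1_{\{g\ne0\}}$. Put $H_k=2^{kd/2}\lambda$ and $q=\min\{\nu(F>\eta/2),\hat\nu(F>\eta/2)\}$. With probability at least $1-1/n$, simultaneously in $F,m,k$,
$$|(\hat\nu-\nu)g|\le C2^{-k}\big(\sqrt{qH_k/n}+H_k/n\big).$$
Summing over $k\le m+2$ and using $d\ge4$,
$$|(\hat\nu-\nu)G_{m+2}|\le\tfrac12\eta q+C\lambda^3\eta^{1-d/2}/n\le\tfrac12\eta q+C\lambda^3n^{-4/d}/\eta.$$
Together with (3.3), this gives both inequalities in (3.1). □

We next recall the linearisation of semi-discrete OT. For distinct points $x_1,\dots,x_N\in\bar B$ and $w\in\mathbb R^N$, put $\varphi_w(u)=\max_i\{\langle u,x_i\rangle-w_i\}$. Let $G_i(w)$ be the $\mu$-measure of the set where index $i$ attains the maximum.

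On the open set where all $G_i>0$, the map $G$ is $C^1$. Its derivative is symmetric, has non-negative off-diagonal entries $c_{ij}$, and has the constants as its kernel (Kitagawa et al., 2019). Thus, with $p=G(w)$, the operator
$$(\mathcal Lf)_i=\frac1{p_i}\sum_{j\ne i}c_{ij}(f_j-f_i)=\frac{(DG(w)f)_i}{p_i}$$
is self-adjoint and non-positive on $L^2(p)$, and its range consists of the vectors of mean zero.

The next lemma combines an obstacle-problem truncation with a contact-set argument of Alexandrov–Bakelman–Pucci type. The Brunn–Minkowski inequality was applied to these cells by Mérigot et al. (2020).

**Lemma 3.3.** *If $\|\mathcal Lf\|_{L^2(p)}\le1$ and $s>0$, there is $\chi_s\in\mathcal K$ such that $\chi_s(x_i)=w_i+sf_i$ outside a set of indices of $p$-measure at most $4s^2$.*

*Proof.* Norms and inner products are those of $L^2(p)$. Let $z$ minimise
$$\tfrac12\langle-\mathcal L(sf+z),sf+z\rangle+\langle z,1\rangle$$
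over $[0,\infty)^N$, where this function is coercive. Then $a=\mathcal L(sf+z)$ satisfies $a\le1$, with equality where $z>0$. In particular $\mathcal La\le0$ where $z>0$, so
$$\|a\|^2=s\langle a,\mathcal Lf\rangle+\langle\mathcal La,z\rangle\le s\|a\|.$$
Hence $\|a\|\le s$ and $p(z>0)\le s^2$.

The set of pairs $(u,w)$ at which $i$ attains the maximum is convex. By the Brunn–Minkowski inequality, $G_i$ is log-concave. With $w'=w+sf+z$, this gives
$$G_i(w')\le p_ie^{a_i}\le p_i(1+a_i+a_i^2).$$
Sum over the complement of $E=\{i:G_i(w')=0\}$. Since $\langle a,1\rangle=0$, we obtain $p(E)\le s\sqrt{p(E)}+s^2$, and so $p(E)\le3s^2$. Finally, $\chi_s=\varphi_{w'}^*$ satisfies $\chi_s(x_i)=w_i'$ for $i\notin E$. □

**Proposition 3.4.** *If $\nu_0,\nu_1\in\mathcal P$ and $\mathsf D(\nu_0,\nu_1)\le\Delta$, where $0<\Delta\le1/4$, then*
$$\|\varphi_{\nu_0}-\varphi_{\nu_1}\|_{L^2(\mu)}+\|\psi_{\nu_0}-\psi_{\nu_1}\|_{L^2(\nu_0)}\le C\Delta\log^2(1/\Delta).$$

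*Proof.* By Property 2.1(c) and $\mathsf D^2\le8W_1$, we may assume that the two measures have the same finite support $\{x_i\}$. Define $\nu_t,\sigma$ as in Lemma 2.3, and put $\tau=t(1-t)$, so that $\nu_0+\nu_1\le\nu_t/\tau$.

Let $w_i(t)=\psi_{\nu_t}(x_i)$. Then $\varphi_{\nu_t}=\varphi_{w(t)}$ and $G(w(t))=\nu_t$. By the inverse function theorem, $w$ is $C^1$ and $DG(w)\dot w=\sigma$. The normalisation $\mu\varphi_{\nu_t}=0$ gives $\nu_t\dot w=0$.

Fix $t\in(0,1)$ with $\dot w\ne0$, and solve $\mathcal Lf=\dot w/\|\dot w\|_{L^2(\nu_t)}$. By self-adjointness,
$$\|\dot w\|_{L^2(\nu_t)}=\sigma f.$$
Using Lemma 3.3, put $f_k=2^k(\chi_{2^{-k}}-\psi_{\nu_t})$ for $k\ge0$, and $f_{-1}=0$. For large $k$, $f_k=f$ on the support. The increments $F_k=f_k-f_{k-1}$ satisfy
$$2^{-k}F_k\in\mathcal F,\qquad\nu_t(F_k\ne0)\le20\cdot4^{-k}.$$
By (3.2), $|\sigma F_k|\le C\Delta/\sqrt\tau$. For $k\ge3$, $F_k$ has a zero in $\bar B$, so $|F_k|\le2^{k+2}$ there and also $|\sigma F_k|\le C2^{-k}/\tau$. Summing the smaller of the two bounds,
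$$\|\dot w(t)\|_{L^2(\nu_t)}\le V(t):=C\Delta\,\tau^{-1/2}\log\frac1{\Delta\tau}.$$

Since $\partial_t\varphi_{\nu_t}=-\dot w_i$ on the $i$-th cell, we have $\|\varphi_{\nu_1}-\varphi_{\nu_t}\|_{L^2(\mu)}\le\int_t^1V$. Taking $t=0$ bounds the first norm.

For the second, put $t_1=1-\Delta^{d+2}$. Then
$$\|\psi_{\nu_{t_1}}-\psi_{\nu_0}\|_{L^2(\nu_0)}\le\int_0^{t_1}(1-t)^{-1/2}V(t)\,dt\le C\Delta\log^2(1/\Delta).$$
The function $v=\varphi_{\nu_1}-\varphi_{\nu_{t_1}}$ is 2-Lipschitz with mean zero, so $\|v\|_\infty^{d+2}\le C\|v\|_{L^2(\mu)}^2\le C\Delta^{d+2}$. Therefore $\|\psi_{\nu_1}-\psi_{\nu_{t_1}}\|_\infty\le\|v\|_\infty\le C\Delta$. □

## 4 Test statistics for comparing two distributions

In this section $d\ge4$.

### 4.1 Local moments

Let $\mathcal G_k$ be the partition of $[-1,1]^d$ into $2^{kd}$ congruent cubes. For $R\in\mathcal G_k$ with centre $c_R$, put
$$e_R(y)=\mathbf 1_R(y)\,\big(1,\,2^k(y-c_R)\big)\in\mathbb R^{d+1}.$$
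Given an integer $K$, let $e(y)$ be the vector formed by all the $e_R(y)$ with $R\in\mathcal G_k$, $0\le k\le K$. Then $\|e(y)\|^2\le(d+1)(K+1)$.

**Lemma 4.1.** *Let $F=f_1-f_2$, where $f_1,f_2$ are convex and $|f_i|\le1$ on $[-3d,3d]^d$. For every finite signed measure $\sigma$ on $[-1,1]^d$ and $0\le k\le K$,*
$$|\sigma F|\le C\big(2^{-k}|\sigma|(F\ne0)+2^{k(d-3)/2}\|\sigma e\|\big).$$

*Proof.* Since $F_+=\max(f_1,f_2)-f_2$, and similarly for $F_-$, we may assume $F\ge0$. The $f_i$ are $C$-Lipschitz on $[-2d-1,2d+1]^d$.

For $R\in\mathcal G_j$, put $r=2^{-j}$. Let $a_R$ be the difference of supporting affine functions of $f_1$ and $f_2$ at $c_R$. Let $b_R$ be the sum, over the $d$ coordinate directions, of the centred second differences of $f_1+f_2$ at $c_R$ with step $2dr$.

The concentric cube $2R$ lies in the convex hull of the $2d$ points used in these differences. Hence $|F-a_R|\le b_R\le Cr$ on $2R$. Along a row of cubes, the second differences in the direction of the row telescope to at most $2d$ first differences, each at most $Cr$. There are $r^{1-d}$ rows in each direction, so
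$$\sum_{R\in\mathcal G_j}b_R\le Cr^{2-d},\qquad\sum_{R\in\mathcal G_j}b_R^2\le C2^{j(d-3)}.$$

Let $F_j=\sum_{R\in\mathcal G_j}a_R\mathbf 1_R$. On a cube $R$ with parent $R'$, the function $F_j-F_{j-1}$ is a linear form in $e_R$ of norm at most $C(b_R+b_{R'})$. Also, $F_0$ is bounded and affine. Cauchy–Schwarz and summation over $j\le k$ give $|\sigma F_k|\le C2^{k(d-3)/2}\|\sigma e\|$.

Suppose that $R\in\mathcal G_k$ contains a zero of $F$. The affine function $a_R+b_R$ is non-negative on $2R$, so its values on $R$ are within a factor 3 of one another. Thus $|a_R|\le5b_R$ on $R$. Replace $a_R$ by zero on every such cube. This preserves the bound on $|\sigma F_k|$ and ensures $|F-F_k|\le C2^{-k}\mathbf 1_{\{F\ne0\}}$. □

### 4.2 The test and its separation rate

Define
$$\Delta=n^{-2/d}\lambda^2,\qquad2^K\le n^{1/(2(d-1))}<2^{K+1},\qquad\eta_l=2^l\Delta\quad(0\le l\le K).$$
We take $n$ large enough that $\eta_K\le1/2$. Split each sample into four parts of size $\lfloor n/4\rfloor$, with empirical measures $\hat\nu_X^{(a)},\hat\nu_Y^{(a)}$, $a=1,\dots,4$.

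1. For each $l$, apply Lemma 2.4 to $\hat\nu_X^{(1)}$ and $\eta_l$. This gives $N_l\le C\eta_l^{-d/2}$ maps $A_{lj}$. Partition $\bar B$ into cells $C_{lj}\subset A_{lj}([-1,1]^d)$ by assigning each point to the first set that covers it.
2. Put $w_{lj}=N_l^{-1}+(\hat\nu_X^{(2)}+\hat\nu_Y^{(2)})(C_{lj})$ and
$$\Phi_l(x)=\big(w_{lj}^{-1/2}\,\mathbf 1_{C_{lj}}(x)\,e(A_{lj}^{-1}x)\big)_{j\le N_l}.$$
3. Compute $S_l=\big\langle(\hat\nu_Y^{(3)}-\hat\nu_X^{(3)})\Phi_l,\ (\hat\nu_Y^{(4)}-\hat\nu_X^{(4)})\Phi_l\big\rangle$.
4. Reject if $\mathsf D(\hat\nu_X^{(1)},\hat\nu_Y^{(1)})>2\Delta$, or if $S_l>b_l:=\lambda^3\sqrt{N_l}/n$ for some $l$.

**Theorem 4.2.** *Let $d\ge4$. The type I error of this test tends to zero uniformly over $\nu_X=\nu_Y\in\mathcal P$. Its type II error tends to zero uniformly over all $\nu_X,\nu_Y\in\mathcal P$ with $\mathsf Q(\nu_X,\nu_Y)\ge n^{-\theta}\lambda^5$. In particular, $\mathcal R_n(n^{-\theta}\lambda^5)\to0$.*

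*Proof.* Put $\sigma=\nu_Y-\nu_X$ and $m_l=\sigma\Phi_l$.

*Step 1: a high-probability event.* We claim that, with probability tending to one uniformly in $\nu_X,\nu_Y$,
$$\mathsf D(\hat\nu_X^{(1)},\nu_X)\le\Delta,\quad\mathsf D(\hat\nu_Y^{(1)},\nu_Y)\le\Delta,\quad\big|S_l-\|m_l\|^2\big|\le\tfrac12(\|m_l\|^2+b_l)\ \text{ for all }l.\tag{4.1}$$
The first two bounds follow from Lemma 3.2.

Since $N_l\le Cn\lambda^{-d}$, the binomial Chernoff bound shows that $(\nu_X+\nu_Y)(C_{lj})\le2w_{lj}$ for all $l,j$, with probability tending to one. Condition on the first two parts of the samples, and suppose this holds.

The two vectors defining $S_l$ are then independent, with mean $m_l$ and covariance $\Sigma\preceq Cn^{-1}(\nu_X+\nu_Y)(\Phi_l\Phi_l^\top)$. The last matrix is block diagonal, with $N_l$ blocks of trace at most $C\lambda/n$. Hence
$$\operatorname{Var}S_l=2m_l^\top\Sigma m_l+\operatorname{tr}\Sigma^2\le C\Big(\frac{\lambda\|m_l\|^2}n+\frac{\lambda^2N_l}{n^2}\Big)\le\frac C{\lambda^2}(\|m_l\|^2+b_l)^2.$$
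Chebyshev's inequality and $K\le C\lambda$ prove the claim.

On (4.1), the test accepts when $\nu_X=\nu_Y$. It remains to prove that acceptance on (4.1) implies $\mathsf Q\le Cn^{-\theta}\lambda^{9/2}$.

*Step 2: consequences of acceptance.* Put $\nu_t=(1-t)\nu_X+t\nu_Y$. Acceptance gives $\mathsf D(\nu_X,\nu_Y)\le4\Delta$, $\mathsf D(\nu_t,\hat\nu_X^{(1)})\le3\Delta$ and $\|m_l\|^2\le3b_l$.

Let $\sigma_{lj}$ be the image under $A_{lj}^{-1}$ of the restriction of $\sigma$ to $C_{lj}$. Since $\sum_jw_{lj}=3$,
$$\sum_j\|\sigma_{lj}e\|\le\sqrt3\,\|m_l\|\le C\lambda^{3/2}2^{-ld/8}n^{-1/4}\le C\lambda^{3/2}2^{-ld/8}2^{-K(d-1)/2}.\tag{4.2}$$
Fix $t\in(0,1)$ and put $\tau=t(1-t)$. Write $\varphi,\psi$ for the potentials of $\nu_t$, and $\hat\varphi,\hat\psi$ for those of $\hat\nu_X^{(1)}$. Proposition 3.4 gives
$$\|\varphi-\hat\varphi\|_{L^2(\mu)}+\|\psi-\hat\psi\|_{L^2(\nu_t)}\le C\Delta\lambda^2.\tag{4.3}$$

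*Step 3: convex truncation.* Define
$$\psi_l=\max\big\{\hat\psi-\eta_l,\ (\max\{\varphi,\hat\varphi-\eta_l\})^*\big\}\in\mathcal K,\qquad\psi_{-1}=\hat\psi.$$
The conjugate here is at most $\min\{\psi,\hat\psi+\eta_l\}$. Hence $|\psi_l-\hat\psi|\le\eta_l$ on all of $\mathbb R^d$.

If $x=T_{\nu_t}(u)$ and $\varphi(u)\ge\hat\varphi(u)-\eta_l$, the conjugate at $x$ is at least $\langle u,x\rangle-\varphi(u)=\psi(x)$. If also $\psi(x)\ge\hat\psi(x)-\eta_l$, it follows that $\psi_l(x)=\psi(x)$. By (4.3) and Markov's inequality,
$$(\nu_X+\nu_Y)(\psi_l\ne\psi)\le\tau^{-1}\nu_t(\psi_l\ne\psi)\le C\lambda^44^{-l}/\tau.\tag{4.4}$$
This also holds, trivially, for $l=-1$.

*Step 4: summation.* On each $A_{lj}([-3d,3d]^d)$, both $\psi_l$ and $\psi_{l-1}$ are within $C\eta_l\lambda$ of the same affine function. Apply Lemma 4.1 on every cell with $k=K-l$. By (4.2) and (4.4),
$$\begin{aligned}|\sigma(\psi_l-\psi_{l-1})|&\le C2^l\Delta\lambda\Big(2^{l-K}\frac{\lambda^44^{-l}}\tau+\lambda^{3/2}2^{(K-l)(d-3)/2-ld/8-K(d-1)/2}\Big)\\&\le C\Delta\lambda^52^{-K}\big(\tau^{-1}+2^{-5l(d-4)/8}\big).\end{aligned}$$
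By (3.2) and (4.4), the remainder satisfies $|\sigma(\psi-\psi_K)|\le C\Delta\lambda^22^{-K}/\sqrt\tau$. Since $d\ge4$, summation gives
$$|\sigma(\psi_{\nu_t}-\hat\psi)|\le C\Delta\lambda^62^{-K}/\tau.$$

Insert this in (2.2) for $t\ge1/n$. For $t<1/n$, the integrand of (2.2) is at most 4. We conclude that
$$\mathsf Q(\nu_X,\nu_Y)^2\le C\Delta\lambda^72^{-K}+C/n\le Cn^{-2\theta}\lambda^9.\qquad\square$$

## 5 Construction of indistinguishable distributions

**Theorem 5.1.** *Let $d\ge2$. For every $\kappa>0$, $\mathcal R_n(n^{-\theta-\kappa})\to1$.*

We prove this with $3\kappa$ in place of $\kappa$. Constants may now depend on $\kappa$, and $n$ is large. Fix an integer $m>1/\kappa$ and put
$$h=n^{-(1+\kappa)/d},\qquad\ell=n^{-1/(4(d-1))-\kappa},\qquad\omega=n^\kappa,\qquad s=h\ell/\omega.$$
Then $s/n^{-\theta-3\kappa}\to\infty$.

The distributions are built on cubes of side of order $h$. Some cubes contain a thin curved layer, which carries the difference. The others contain atoms common to both distributions. Masking a difference by common atoms is an idea from discrete closeness testing (Batu et al., 2013; Valiant, 2011).

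### 5.1 Curved layers

Let $\Omega=[-4,4]^d$ and $\Omega_1=[-2,2]^d$. Call $\psi$ *admissible* if $\psi-\|x\|^2/4$ is convex and $\psi=\|x\|^2/2$ outside $[-3,3]^d$. Then $T=(\partial\psi)^{-1}$ is the gradient of a convex function, maps $\Omega$ onto itself, and is the identity outside $\Omega$. The *measure of* $\psi$ is the image under $T$ of the uniform distribution on $\Omega$. It gives mass $|\partial\psi(E)|/|\Omega|$ to $E\subset\Omega$.

Write $x=(z,x_d)$ with $z\in\mathbb R^{d-1}$. Let $P$ be a random polynomial in $z$ of degree at most $m$. Its coefficient vector has a smooth, compactly supported density, with support so small that $\|P\|_{C^2([-4,4]^{d-1})}\le1/2$. Put
$$\xi=\frac{x_d-P(z)}{\ell^2},\qquad\mathbf n=(-\nabla P(z),1),\qquad\beta(t)=\sqrt{1+t^2}.$$
Choose a smooth $\zeta:\mathbb R^d\to[0,1]$, supported in $\Omega_1$ and equal to 1 on $[-1,1]^d$. Define
$$\psi_P(x)=\tfrac12\|x\|^2+a\,\zeta(x)\,\ell^2\beta(\xi).$$
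Both $\ell^2\beta(\xi)$ and $\beta'(\xi)$ are bounded on $\Omega$. For a small fixed $a>0$, it follows that
$$D^2\psi_P=H_0+a\zeta\ell^{-2}\beta''(\xi)\,\mathbf n\mathbf n^\top,\qquad\tfrac12I\preceq H_0\preceq2I.\tag{5.1}$$
Thus $\psi_P$ is admissible. Its measure $\rho_P$ has a density $p_P\asymp1+\zeta\ell^{-2}\beta''(\xi)$. In particular, the marginal density of $z$ is bounded, and $p_P\asymp\ell^{-2}$ on the layer
$$\mathcal A=\{\|z\|_\infty<1/2,\ |\xi|<1\}.$$

Fix a non-zero smooth function $\chi(z,\xi)$ with compact support in this box. Put
$$\Theta=\omega(\xi+z_1/\ell),\qquad F_P=\partial_\xi\big(\omega^{-1}\chi\sin\Theta\big),\qquad p'_P=p_P+b\,\ell^{-2}F_P.$$
For small $b>0$, $p_P'$ is a probability density comparable to $p_P$. Call its measure $\rho_P'$. The constants in the next lemma do not depend on $b$.

**Lemma 5.2.** *Uniformly in $P$, the following hold.*

*(a) $(\rho_P'-\rho_P)F_P\ge cb$.*

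*(b) There is a coupling $(X,X')$ of $\rho_P$ and $\rho_P'$ such that*
$$\psi_P(X')-\psi_P(X)-\langle\nabla\psi_P(X),X'-X\rangle\le Cb^2\ell^2/\omega^2.$$

*(c) $\pm D^2F_P\preceq C\omega^2\ell^{-2}D^2\psi_P$, where derivatives are taken in $x$.*

*(d) With $T=(\nabla\psi_P)^{-1}$, every Lipschitz function $v$ satisfies*
$$\Big|\int_\Omega\langle\nabla F_P(T(u)),\nabla v(u)\rangle\,du\Big|\le C\frac\omega\ell\int_\Omega\|\nabla v\|\,du.$$

*Proof.* We omit the subscript $P$.

(a) The integral equals $b\int F^2\,dz\,d\xi$, and $\int F^2\to\frac12\int\chi^2$.

(b) For fixed $z$, the two densities in the variable $\xi$ agree outside $[-1,1]$ and are bounded below on that interval. Their primitives differ by $b\omega^{-1}\chi\sin\Theta$. The increasing rearrangement therefore moves $\xi$ by at most $Cb/\omega$, and hence $x_d$ by at most $Cb\ell^2/\omega$. Now use $\partial_d^2\psi\le C\ell^{-2}$.

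(c) On $\mathcal A$, the chain rule gives
$$|D^2F[y,y]|\le C\omega^2\big(\|y\|/\ell+|\langle\mathbf n,y\rangle|/\ell^2\big)^2+C\omega\|y\|^2/\ell^2.$$
Compare this with (5.1), where $\zeta=1$ and $\beta''\ge c$ on $\mathcal A$.

(d) On $\mathcal A$, the variable $u=\nabla\psi(x)$ is
$$u=(z,P(z)+\ell^2\xi)+a\beta'(\xi)\,\mathbf n.$$
As a function of $(z,\xi)$ it is injective, has bounded derivatives of each order, and has Jacobian $\ell^2\det D^2\psi\asymp1$. Its inverse therefore has bounded derivatives of each order as well.

Let $H=(D^2\psi)^{-1}$. Then $\nabla_uz_1=He_1$ and $\nabla_u\xi=\ell^{-2}H\mathbf n$. Since $H$ is symmetric,
$$\langle\mathbf n,\nabla_u\Theta\rangle=\omega\big(\langle\mathbf n,\nabla_u\xi\rangle+\ell\,\partial_{u_1}\xi\big),\qquad\partial_{u_1}\Theta=\frac\omega\ell\big(H_{11}+\ell\,\partial_{u_1}\xi\big).\tag{5.2}$$
The vector $y=e_1+\partial_1P\,e_d$ is orthogonal to $\mathbf n$, so (5.1) gives $H_{11}\ge1/D^2\psi[y,y]\ge c$. Hence $1/\partial_{u_1}\Theta$ has $C^1$ norm at most $C\ell/\omega$.

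Now $F=\operatorname{Re}\big(e^{i\Theta}(\chi-i\omega^{-1}\partial_\xi\chi)\big)$ and $\nabla_xF=(\nabla_zF,0)+\ell^{-2}(\partial_\xi F)\,\mathbf n$. Taking the divergence in $u$ gives
$$\operatorname{div}(\nabla F\circ T)=\operatorname{Re}(Ae^{i\Theta}),\qquad\|A\|_{C^1}\le C\omega^2/\ell^2,$$
with $A$ compactly supported in $\nabla\psi(\mathcal A)$. Indeed, in the first term of $\nabla_xF$, each of the two derivatives costs at most $C\omega/\ell$. In the second, each costs at most $C\omega$, by the first identity in (5.2).

We may assume $\int_\Omega v=0$. Two integrations by parts show that the integral in (d) equals
$$\operatorname{Re}\int e^{i\Theta}\,\partial_{u_1}\!\Big(\frac{vA}{i\,\partial_{u_1}\Theta}\Big)\,du.$$
Its absolute value is at most $C(\omega/\ell)\int_\Omega(|v|+\|\nabla v\|)$. The $L^1$ Poincaré inequality completes the proof. □

For $1\le k\le m$ and $S\subset\{1,\dots,k\}$, let $M_{k,S}$ be the law of $k$ points that are independent given $P$, with law $\rho_P'$ for indices in $S$ and $\rho_P$ otherwise. Let $\vartheta_{k,S}$ be the total mass of $|M_{k,S}-M_{k,\emptyset}|$, and put $\vartheta=\max_{k,S}\vartheta_{k,S}$.

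**Lemma 5.3.** $\vartheta=o(n^{-1/2})$.

*Proof.* Call a configuration $x^1,\dots,x^k$ *separated* if $\prod_{j\ne i}\|z^i-z^j\|\ge\ell^2$ for every $i$. The $z^j$ have a bounded joint density under each $M_{k,S}$. For $0<q<d-1$, the $(-q)$-th moment of each product is therefore bounded, and separation fails with probability at most $C_q\ell^{2q}$. This is $o(n^{-1/2})$ when $q$ is close to $d-1$.

Fix a separated configuration. The density of $M_{k,S}-M_{k,\emptyset}$ there is the sum, over non-empty $S'\subset S$, of
$$\mathbb E\Big[\prod_{j\in S'}b\ell^{-2}F_P(x^j)\prod_{j\notin S'}p_P(x^j)\Big].\tag{5.3}$$
Choose $i\in S'$ and put
$$\Lambda(z)=\prod_{j\ne i}\frac{\langle z-z^j,z^i-z^j\rangle}{\|z^i-z^j\|^2}.$$
By separation, the polynomial $\ell^2\Lambda$ has bounded coefficients. Along the line $t\mapsto P-t\ell^2\Lambda$, the value $\xi(x^i)$ increases at unit speed, while $\xi(x^j)$ is constant for $j\ne i$.

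For $j\ne i$, it follows that $F_P(x^j)$ is constant along this line, and that $p_P(x^j)$ has derivatives of each order bounded by a constant times $\ell^{-2}$. The factor $F_P(x^i)$ oscillates with frequency $\omega$. Its amplitude and the density of $P$ have bounded derivatives of each order.

Integrating by parts $r$ times in this direction bounds (5.3) by $C_r\ell^{-2m}\omega^{-r}$. This is $O(1/n)$ for large fixed $r$. □

### 5.2 Common atoms

**Lemma 5.4.** *There is a random admissible function whose measure $\rho$ satisfies*
$$\mathbb E\,\rho^{\otimes k}\ge c\,|M_{k,S}-M_{k,\emptyset}|/\vartheta_{k,S}\qquad\text{whenever }\vartheta_{k,S}>0.$$

*Proof.* Choose $(k,S)$ uniformly among the pairs with $\vartheta_{k,S}>0$; if there are none, there is nothing to prove. Draw $(y^1,\dots,y^k)$ from the probability measure $\Xi_{k,S}=|M_{k,S}-M_{k,\emptyset}|/\vartheta_{k,S}$.

Let $\zeta_0$ be a smooth cutoff supported in $B$ and equal to 1 near the origin. For a small fixed $a_0>0$, the function
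$$\tfrac12\|x\|^2+a_0\sum_{j:\,y^j\in\Omega_1}\zeta_0(x-y^j)\,\|x-y^j\|$$
is admissible. Its subdifferential at each $y^j\in\Omega_1$ contains a ball of radius $a_0$, and elsewhere its Hessian is at least $I/2$.

Let $\Pi(y,\cdot)$ be the point mass at $y$ if $y\in\Omega_1$, and the uniform distribution on $\Omega\setminus\Omega_1$ otherwise. We have shown that $\rho\ge c\,\Pi(y^j,\cdot)$ for every $j$. Since $p_P=p_P'=1/|\Omega|$ outside $\Omega_1$, the measure $\Xi_{k,S}$ is invariant under $\Pi^{\otimes k}$. Taking expectations proves the lemma. □

### 5.3 Proof of Theorem 5.1

Choose disjoint cubes $x_j+h\Omega\subset B$ of total $\mu$-measure at least $c$. Independently for each cube, toss a fair coin and draw either a layer potential $\psi_P$ or a potential from Lemma 5.4. Call it $\psi_j$, and put
$$\Psi(x)=\tfrac12\|x\|^2+\sum_jh^2\big(\psi_j-\tfrac12\|\cdot\|^2\big)\Big(\frac{x-x_j}h\Big).$$
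This function is strongly convex. Let $\nu_X$ be the image of $\mu$ under $(\partial\Psi)^{-1}$, so that $T_{\nu_X}=(\partial\Psi)^{-1}$.

Under the null prior, $\nu_Y=\nu_X$. Under the alternative prior, $\nu_Y$ is obtained by replacing the rescaled $\rho_P$ with the rescaled $\rho_P'$ in every layer cube.

*Separation.* With probability tending to one, at least a third of the cubes contain layers. Suppose this holds. Let $F$ be the sum of the functions $F_P((x-x_j)/h)$ over those cubes, and put
$$\Gamma(u,x)=\Psi(x)-\Psi(T_{\nu_X}(u))-\langle u,x-T_{\nu_X}(u)\rangle.$$
Lemma 5.2(b) supplies a coupling of $\mu$ and $\nu_Y$ with $\mathbb E\Gamma\le Cb^2s^2$. The optimal coupling minimises this expectation, so
$$\int\Gamma(u,T_{\nu_Y}(u))\,d\mu(u)\le Cb^2s^2.\tag{5.4}$$
By Lemma 5.2(c), both $Cs^{-2}\Psi\pm F$ are convex. Their subgradient inequalities at $T_{\nu_X}(u)$ give
$$\big|F(x)-F(T_{\nu_X}(u))-\langle\nabla F(T_{\nu_X}(u)),x-T_{\nu_X}(u)\rangle\big|\le Cs^{-2}\Gamma(u,x).$$
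Take $x=T_{\nu_Y}(u)$ and integrate. Use (5.4), Lemma 5.2(a), and Lemma 5.2(d) on each layer cube with the rescaled function $v=\varphi_{\nu_Y}-\varphi_{\nu_X}$. We obtain
$$cb\le(\nu_Y-\nu_X)F\le Cs^{-1}\mathsf Q(\nu_X,\nu_Y)+Cb^2.$$
For small fixed $b$, this gives $\mathsf Q\ge cs$, which exceeds $n^{-\theta-3\kappa}$ for large $n$.

*Indistinguishability.* Under both priors, each cube has its $\mu$-mass, and both measures equal $\mu$ outside the cubes. The allocation of the $2n$ observations to cubes thus has the same law under both priors, and it is independent of the random potentials. The probability that some cube receives more than $m$ observations is at most
$$Ch^{-d}(nh^d)^{m+1}=Cn^{1-\kappa m}\to0.$$

Condition on an allocation for which this does not happen. The cubes are then independent. Consider a cube with $k$ observations, of which those indexed by $S$ come from the second sample. The null and alternative laws of their rescaled positions are
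$$\tfrac12\big(M_{k,\emptyset}+\mathbb E\rho^{\otimes k}\big)\quad\text{and}\quad\tfrac12\big(M_{k,S}+\mathbb E\rho^{\otimes k}\big).$$
By Lemma 5.4, their likelihood ratio is within $C\vartheta$ of 1. At most $2n$ cubes are occupied, so the total $\chi^2$ divergence is at most $(1+C\vartheta^2)^{2n}-1$. This tends to zero by Lemma 5.3.

The total variation distance between the two mixture laws of the data therefore tends to zero. The sum of the two worst-case errors of any test is consequently at least $1-o(1)$. □

**Remark 5.5.** The exponent can be read off from the construction. A layer of relative thickness $\ell^2$ produces a quantile deviation of relative size about $\ell$. Its random curvature hides the perturbation unless observations nearly coincide, which has probability about $\ell^{2(d-1)}$. Common atoms mask events of probability up to $n^{-1/2}$. Thus $\ell\approx n^{-1/(4(d-1))}$, on cubes of side about $n^{-1/d}$.

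## 6 Comparison with related plots

### 6.1 EOT Q-Q plots

Let $\pi^\varepsilon$ minimise $\frac12\mathbb E\|U-X\|^2+\varepsilon\,\mathrm{KL}(\pi\,|\,\mu\otimes\nu)$ over couplings $\pi$ of $\mu$ and $\nu$. The EOT map is $T_\nu^\varepsilon(u)=\mathbb E_{\pi^\varepsilon}[X\mid U=u]$.

**Corollary 6.1.** *Let $d\ge4$ and $0<\varepsilon_n\le n^{-\gamma}$ with $\gamma>2\theta$. Theorems 4.2 and 5.1 remain true when $\mathsf Q$ is defined with the maps $T_\nu^{\varepsilon_n}$.*

*Proof.* Partition $B$ into at most $C\varepsilon^{-d}$ sets of diameter at most $\varepsilon$. In the optimal coupling, resample $U$ from $\mu$ within its set. This changes $\mathbb E\langle U,X\rangle$ by at most $\varepsilon$ and gives relative entropy at most $\log(C\varepsilon^{-d})$. Hence $\mathbb E_{\pi^\varepsilon}\Gamma_\nu\le C\varepsilon\log(1/\varepsilon)$ for $\varepsilon\le1/2$. By (2.1) and Jensen's inequality,
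$$\int\|T_\nu^\varepsilon-T_\nu\|\,d\mu\le C\sqrt{\varepsilon\log(1/\varepsilon)}.$$
For $\varepsilon=\varepsilon_n$, this is $o(n^{-\theta-\kappa})$ for all small $\kappa$, so it is negligible in both proofs. □

### 6.2 Comparison with a known distribution

**Proposition 6.2.** *Let $d\ge8$. If $\nu_X\in\mathcal P$ is known and $n$ observations from $\nu_Y\in\mathcal P$ are available, the minimax separation in $\mathsf Q$, in the worst case over $\nu_X$, is $n^{-2/d+o(1)}$.*

*Proof.* Let $X=T_{\nu_X}(U)$. Choose a version of the law of $U$ given $X=x$ that is carried by $\{u:\Gamma_{\nu_X}(u,x)=0\}$ for every $x\in\bar B$. Given an observation $Y$, draw $U'$ from this law with $x=Y$. Under the null, $Z'=U'+Y$ has the known law of $Z=U+X$.

For any coupling of $(U,X)$ and $(U',Y)$,
$$\Gamma_{\nu_X}(U,Y)+\Gamma_{\nu_X}(U',X)=\langle U-U',X-Y\rangle\le\tfrac14\|Z-Z'\|^2.$$
Optimality of $T_{\nu_Y}$ and (2.1) give $\mathsf Q\le CW_2(Z,Z')$.

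Let $v_k$ be the total variation distance between the laws of $Z$ and $Z'$ after binning into dyadic cubes of side $2^{-k}$. With $2^{-K}\asymp n^{-2/d}$, the dyadic transport bound gives $W_2^2\le C4^{-K}+C\sum_{k=0}^K4^{-k}v_k$ (Weed and Bach, 2019).

On $N$ symbols, a total variation distance $v$ from a known distribution is detected with error $1/3$ from $C\sqrt N/v^2$ observations (Valiant and Valiant, 2017). Majority votes over $O(\lambda)$ subsamples thus detect any $v_k\ge C\lambda2^{kd/4}n^{-1/2}$, with total error tending to zero. If there is no such $k$, then $d\ge8$ gives $\mathsf Q\le C\lambda n^{-2/d}$.

Conversely, let $\nu_X$ be uniform on $N\asymp n^{2+\kappa}$ grid points of spacing $cN^{-1/d}$, and let $\nu_Y$ be uniform on a random half of them. Then $\mathsf Q\ge W_1\ge cN^{-1/d}$. With probability tending to one no observation is repeated, and given this event the null and the mixture alternative have the same law. □

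## 7 Conclusion

For arbitrary distributions on a fixed ball and $d\ge4$, Theorems 4.2 and 5.1 identify the smallest detectable mean deviation of the OT Q-Q plot as $n^{-\theta+o(1)}$. The exponent is $1/3$ for $d=4$ and $21/80$ for $d=5$. A test can thus detect deviations well below the worst-case scatter of the empirical plot. It cannot reach the Wasserstein rate, because a thin layer can turn a very small displacement of mass into a much larger displacement of quantiles.

Several questions are not settled here. We do not identify the factor $n^{o(1)}$, and we prove no matching upper bound for $d=2,3$, although Theorem 5.1 excludes the rate $n^{-1/2}$ when $d=3$. The lower bound also applies to the root mean square deviation, but we do not determine the exponent for that loss or for the potential plot. Finally, we make no claim that the statistic $\mathsf D$ can be computed efficiently.
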